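\documentclass[12pt,fleqn,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qr}{q_{\rm ran}}
\newcommand{\qd}{q_{\rm det}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Transpose-free convex inverse problems:\\ randomized query complexity is metric entropy,\\ up to logarithms}
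\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many forward products $x\mapsto Ax$ are needed to solve a regularized linear inverse problem when $A^\top$ is unavailable. The task is to minimize $\ell(Ax)+\psi(x)$ to additive accuracy $\eps$ over a compact convex set $K\subset\R^n$, where $\|A\|\le1$, $\ell$ is convex and $1$-Lipschitz, and $\psi$ is convex and continuous. For every $K$, the randomized query complexity equals the metric entropy $H(K,\eps)$, up to logarithmic factors and constant changes in $\eps$. We give an algorithm that uses $\mathcal O(h\log^4h)$ products, where $h=2+H(K,\eps/4)$, regardless of the size and conditioning of $A$. Conversely, every randomized adaptive algorithm needs order $H(K,8\eps)/\log(2+n\diam(K)/\eps)$ products, less an additive constant, even for consistent least squares problems with condition number at most $2$. Deterministic algorithms are governed instead by the Kolmogorov widths of $K$, and can be exponentially more expensive. For example, a total variation problem on an $N\times N$ image takes $\mathcal O(\eps^{-2}\log^2N)$ randomized products, but $\Theta(N^2)$ deterministic ones for small $\eps$. We count exact products only and do not bound the computation between them.
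\end{abstract}

\section{Introduction}\label{sec:intro}
The standard iterative solvers for linear inverse problems, from LSQR to proximal gradient methods, multiply by both $A$ and $A^\top$ at every step. When $A$ is a simulation code or a physical experiment, only the first product may be on offer. Halikias, Hochstenbach, and Townsend~\cite{HHT26} recently examined what is lost in this \emph{transpose-free} (TF) setting. They show that, even if $A$ has orthonormal columns, fewer than $n$ forward products do not determine the least squares solution unless the queries happen to span it. Randomized algorithms also need $\Omega(n)$ products~\cite{DEM26}.

These obstructions let the solution point in any direction of $\R^n$. An actual inverse problem comes with a prior: the solution is smooth, or sparse, or of low rank, or of small total variation. It is asked in~\cite{HHT26} how far the impossibility results extend to regularized least squares and other structured inverse problems. We answer this question for every compact convex prior $K$ and for all problems of the form
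\begin{equation}\label{eq:problem}
\min_{x\in K}\ F(x),\qquad F(x)=\ell(Ax)+\psi(x),\qquad \|A\|\le 1,
\end{equation}
where $\ell$ is convex and $1$-Lipschitz and $\psi$ is convex and continuous. Constrained least squares is the case $\ell(z)=\|z-b\|$, $\psi=0$.

The answer involves two classical measures of the size of $K$. The \emph{metric entropy} $H(K,\eps)$ is the logarithm of the least number of closed Euclidean balls of radius $\eps$ that cover $K$. The \emph{Kolmogorov dimension} $D(K,\eps)$ is the least dimension of an affine subspace that comes within $\eps$ of every point of $K$. Up to logarithms and constant changes in $\eps$, randomized TF algorithms need $H(K,\eps)$ products and deterministic ones need $D(K,\eps)$. Thus a randomized algorithm pays about one forward product for each bit needed to write down the solution, whether or not the matrix has any structure.

Section~\ref{sec:review} reviews earlier work. Section~\ref{sec:model} fixes the model, states the main theorem, and treats deterministic algorithms. Section~\ref{sec:alg} gives the randomized algorithm, and Section~\ref{sec:entropy} bounds its cost by the entropy. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:examples} works out the common regularizers, and Section~\ref{sec:conclusions} lists open problems.

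\medskip\noindent
{\bf Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $g$ denotes a standard Gaussian vector, and $w(S)=\E\sup_{x\in S}\ip gx$ is the Gaussian width of a bounded set $S$. The width is unchanged by translations and by taking convex hulls. Comparison with two-point sets gives $\diam S\le\sqrt{2\pi}\,w(S)$. The letters $c$ and $C$ denote positive absolute constants.

\subsection{Main contributions}
All of the following results concern problem~\eqref{eq:problem} with additive accuracy $\eps$. Table~\ref{tab:examples} shows what they give for particular priors.
\begin{enumerate}[leftmargin=*]
\item \textbf{The entropy of the prior suffices.} Theorem~\ref{thm:main}(a) solves~\eqref{eq:problem} with $\mathcal O(h\log^4h)$ products, where $h=2+H(K,\eps/4)$. This is the total over all iterations. The algorithm uses a covering of $K$, so its internal computation may be exponential in $h$.
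\item \textbf{The entropy of the prior is necessary.} Theorem~\ref{thm:lower} gives a lower bound for randomized adaptive algorithms that matches up to logarithms and a constant change in $\eps$. It holds for consistent least squares problems with condition number at most $2$. In this sense, problems that LSQR finds easy are already the hardest TF problems over $K$.
\item \textbf{Identifiability arguments measure a different quantity.} The method of hiding a direction from the transcript~\cite{HHT26} yields the Kolmogorov dimension, and this is sharp for deterministic algorithms (Theorem~\ref{thm:main}(c)). It can exceed the randomized complexity exponentially.
\item \textbf{A bound without logarithms.} For any subspace $E$, Theorem~\ref{thm:width} needs $\dim E+\mathcal O(1+\omega^2/\eps^2)$ products, where $\omega$ is the Gaussian width of the projection of $K$ onto $E^\perp$. For consistent problems that are well conditioned on the tangent cone of $K$, restarting gives linear convergence (Corollary~\ref{cor:linear}).
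\end{enumerate}

\begin{table}[htbp]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
Prior $K$ & Randomized, lower & Randomized, upper & Deterministic\\
\hline
$\ell_1$ ball in $\R^n$ & $\min\{n,\eps^{-2}\}$ & $\eps^{-2}\log n$ & $n$\\
Total variation, $N\times N$ & $\min\{N^2,\eps^{-2}\}$ & $\eps^{-2}\log^2N$ & $N^2$\\
Nuclear norm ball, $N\times N$ & $N\min\{N,\eps^{-2}\}$ & $N\min\{N,\eps^{-2}\}$ & $N^2$\\
$\sum_j j^s|x_j|\le1$ & $\eps^{-2/(2s+1)}$ & $(\eps^{-2}\log\eps^{-1})^{1/(2s+1)}$ & $\eps^{-1/s}$\\
\hline
\end{tabular}
\caption{Forward products needed for~\eqref{eq:problem}, up to constant factors, when $\eps$ is below a constant and the dimension is above one. In the last row $s>0$, $n\ge\eps^{-1/s}$, and the constants depend on $s$. See Section~\ref{sec:examples}.}
\label{tab:examples}
\end{table}

\section{A brief review of related work}\label{sec:review}

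\subsection{Structure in the matrix}
One way around the barriers of~\cite{DEM26,HHT26} is to assume more about $A$. Global regularity of its row space is used in~\cite{BHOT24}, local regularity in~\cite{GO26}, and the location of its eigenvalues in~\cite{CEMMU26}. We assume only a norm bound on $A$ and place the structure on the solution.

\subsection{Adjoint-free and derivative-free methods}
Random descent solves least squares problems with forward products alone~\cite{LST23}. More generally, one can estimate gradients from random directional derivatives~\cite{DJWW15,NS17}. In Euclidean geometry this multiplies the number of iterations by $n$. Mirror descent does better on particular sets, and Shamir's two-point method~\cite{Sha17} already gives $\mathcal O(\eps^{-2}\log^2n)$ evaluations on the $\ell_1$ ball when $\psi=0$. Ensemble Kalman inversion is also adjoint-free, but in its basic form it never leaves the span of the initial ensemble~\cite{ILS13}.

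Our algorithm uses the Gaussian gradient estimator together with the potential functions of Rakhlin, Shamir, and Sridharan~\cite{RSS12}, which average over simulated future rounds. We add an implicit step on a subspace where $A$ has been learned exactly. That step uses the whole vector $Ax$, and not only the value $F(x)$.

\subsection{Widths and entropy}
Recovering a vector from linear measurements is a classical subject; see~\cite{KNU24} for the roles of adaptivity and randomization. Gaussian widths enter the analysis of random measurements in~\cite{CRPW12,Mat91}. Section~\ref{sec:entropy} draws on two ideas from convex geometry. Lemma~\ref{lem:local} is a version of the ``geometric lemma'' that Milman and Szarek proved up to logarithmic factors~\cite{MS00}. Lemma~\ref{lem:linear} adapts the proof of Pisier's $K$-convexity estimate, and related bounds on the width modulo a subspace appear in~\cite{Pis89}. We prove the forms that we need. Our lower bound uses Shtarkov's integral of the maximized likelihood~\cite{Sht87}.

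\section{Query model and identifiability}\label{sec:model}
Fix a nonempty compact convex set $K\subset\R^n$. The space $\R^m$ may have any dimension and any norm $\|\cdot\|_Y$. An \emph{instance} of~\eqref{eq:problem} consists of a convex function $\ell:\R^m\to\R$ that is $1$-Lipschitz for this norm, a continuous convex function $\psi:K\to\R$, and a matrix $A$ with
\[
\|Av\|_Y\le\|v\|\qquad\text{for all }v\in\R^n.
\]
The Euclidean norm gives least squares. The maximum norm gives systems of linear inequalities whose rows have norm at most $1$.

Everything except $A$ is known. A TF algorithm chooses query vectors adaptively, receives their exact products with $A$, and returns $\wh x\in K$. It succeeds if $F(\wh x)\le\min_KF+\eps$. As in~\cite{HHT26}, internal computation is free. Algorithms are measurable functions of their data. Let $\qr(K,\eps)$ be the least number of products with which a randomized algorithm succeeds on every instance with probability at least $\frac23$. Let $\qd(K,\eps)$ be the corresponding number for deterministic algorithms.

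\begin{theorem}\label{thm:main}
Let $K\subset\R^n$ be nonempty, compact, and convex, with diameter $R$, and let $\eps>0$.
\begin{enumerate}[label=\rm(\alph*)]
\item $\qr(K,\eps)\le C\,h\log^4h$, where $h=2+H(K,\eps/4)$.
\item $\qr(K,\eps)+2\ \ge\ c\,H(K,8\eps)\,/\log(2+nR/\eps)$.
\item $D(K,2\eps)-1\ \le\ \qd(K,\eps)\ \le\ D(K,\eps/2)+1$.
\end{enumerate}
Both lower bounds hold for the problems $\min_{x\in K}\|Ax-b\|$ with $b\in AK$.
\end{theorem}

\begin{remark}\label{rem:scope}
An unconstrained penalized problem is covered by taking for $K$ a compact sublevel set of $\psi$ that contains a minimizer. If $A$ is a smoothing operator with $\|Av\|_Y\le\|Lv\|$ for a known invertible $L$, apply the theorem to $AL^{-1}$ and $LK$. Since one product evaluates $F$, keeping the best of $\mathcal O(\log\eta^{-1})$ runs lowers the failure probability to $\eta$.
\end{remark}

Part (c) is elementary, and we prove it now.

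\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $U$ be an affine subspace of dimension $D(K,\eps/2)$ within $\eps/2$ of every point of $K$, and let $\Pi$ be the nearest-point map onto $U$. With $\dim U+1$ products we learn $A$ on $U$. The known function $\ell(A\Pi x)+\psi(x)$ is within $\eps/2$ of $F$ on $K$, so its minimizer succeeds.

For the lower bound, take $m=1$ and $b=2\eps$. Run a deterministic algorithm that makes $q$ queries, and answer each of them with $0$. Let $V$ be the span of the queries and the output. If $q+1<D(K,2\eps)$, some $x^*\in K$ has $r=\dist(x^*,V)>2\eps$. Let $v$ be the unit vector along the component of $x^*$ orthogonal to $V$, and put $A=(2\eps/r)\,v^\top$. This matrix has norm less than $1$ and agrees with the transcript. It satisfies $Ax^*=b$ and $A\wh x=0$, so the algorithm fails.
\end{proof}

\section{A randomized transpose-free algorithm}\label{sec:alg}
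For a known vector $y$, one forward product gives the unbiased estimate $\ip{Ag}{y}\,g$ of $A^\top y$. Its error is about $\sqrt n$ times larger than $A^\top y$ in Euclidean norm, so the analysis must avoid that norm. We instead compare the error with a random vector whose distribution does not depend on $A$ or $y$.

\begin{lemma}\label{lem:order}
Let $\zeta=2\gamma g$, where $\gamma\sim\mathcal N(0,1)$ is independent of $g$. If $\|u\|\le1$ and $\phi$ is convex and Lipschitz, then $\E\,\phi((gg^\top-I)u)\le\E\,\phi(\zeta)$.
\end{lemma}
\begin{proof}
This is Gaussian decoupling. Let $g'$ be an independent copy of $g$. Then $a=(g+g')/\sqrt2$ and $a'=(g-g')/\sqrt2$ are independent standard Gaussian vectors, and $gg^\top-g'g'^\top=aa'^\top+a'a^\top$. By Jensen's inequality in $g'$, and then by convexity and symmetry,
\[
\E\,\phi((gg^\top-I)u)\le\E\,\phi\big(\ip{a'}ua+\ip aua'\big)\le\E\,\phi\big(2\ip{a'}ua\big)=\E\,\phi(\|u\|\zeta).
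\]
The function $s\mapsto\E\,\phi(s\zeta)$ is even and convex, so it is nondecreasing on $[0,1]$.
\end{proof}

\subsection{A Gaussian width bound}
\begin{theorem}\label{thm:width}
Let $E\subset\R^n$ be a subspace, let $P$ be the orthogonal projector onto $E^\perp$, and let $\omega>0$ satisfy $\omega\ge w(PK)$. For every integer $T\ge1$, there is a randomized TF algorithm that uses $\dim E+2T$ products and, on every instance, returns $\wh x\in K$ with
\[
\E\,F(\wh x)-\min_KF\le 8\,\omega/\sqrt T.
\]
\end{theorem}

The set $K$ may be arbitrarily long in the directions of $E$. To describe the algorithm, fix $x_0\in K$, put $\lambda=\sqrt T/\omega$, and define
\[
J_t(\theta,x)=\ip\theta x+t\,\psi(x)+\tfrac\lambda2\|P(x-x_0)\|^2,\qquad V_t(\theta)=\min_{x\in K}J_t(\theta,x).
\]
The function $V_t$ is concave and Lipschitz. By strong convexity in $Px$, all minimizers have the same projection $Px$, which we call $X_t(\theta)$, and
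\begin{equation}\label{eq:growth}
J_t(\theta,x)\ge V_t(\theta)+\tfrac\lambda2\|Px-X_t(\theta)\|^2\qquad\text{for all }x\in K.
\end{equation}
Let $W_t$ be a sum of $T-t$ independent copies of $\zeta$, with $W_T=0$. It stands for the noise still to come after round $t$, and we use only its distribution.

The algorithm first queries a basis of $E$, which reveals $A_E=A(I-P)$. It sets $\theta_0=0$ and performs the following steps for $t=1,\dots,T$.
\begin{enumerate}[label=(\roman*)]
\item Compute $p_t=\E_W\,X_{t-1}(\theta_{t-1}+PW_{t-1})$, and query $Ap_t$.
\item Let $x_t$ minimize
\begin{equation}\label{eq:prox}
\ell(A_Ex+Ap_t)+\psi(x)+\tfrac\lambda4\|Px-p_t\|^2
\end{equation}
over $K$. Choose an affine minorant $\ell_t(z)=\ip{y_t}z-c_t$ of $\ell$ that touches $\ell$ at $A_Ex_t+Ap_t$, such that $x_t$ still minimizes~\eqref{eq:prox} when $\ell$ is replaced by $\ell_t$.
\item Draw a fresh Gaussian vector $g_t$, query $Ag_t$, and set
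\[
\theta_t=\theta_{t-1}+A_E^\top y_t+\ip{Ag_t}{y_t}\,Pg_t.
\]
\end{enumerate}
The output is $\wh x=(x_1+\dots+x_T)/T$. The minorant in step (ii) exists by the subdifferential sum rule, because $\ell$ is finite everywhere. When $E=\{0\}$ and $\psi=0$, the method is simpler: $x_t=p_t$ is an average of Euclidean projections onto $K$, and $y_t$ is any subgradient of $\ell$ at $Ax_t$.

\begin{proof}[Proof of Theorem~\ref{thm:width}]
We track the concave potential $\Phi_t(\theta)=\E_W\,V_t(\theta+PW_t)$. Fix $t$, write $\E_t$ for the expectation given $g_1,\dots,g_{t-1}$, and put $u=A^\top y_t$. Since $\ell$ is $1$-Lipschitz, $\ip uv\le\|Av\|_Y\le\|v\|$ for all $v$, so $\|u\|\le1$. Step (iii) can be written as
\begin{equation}\label{eq:update}
\theta_t=\theta_{t-1}+u+P(g_tg_t^\top-I)u.
\end{equation}
The vector $W_{t-1}$ is distributed as $W_t$ plus an independent copy of $\zeta$. Hence Lemma~\ref{lem:order} gives
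\[
\E_t\,\Phi_t(\theta_t)\ge\E_W\,V_t(\theta_{t-1}+u+PW_{t-1}).
\]
Define
\[
G(p)=\min_{x\in K}\big\{\ip ux+\psi(x)+\tfrac\lambda2\|Px-p\|^2\big\}.
\]
This is a partial minimum of a jointly convex function, so it is convex in $p$. By~\eqref{eq:growth}, we have $V_t(\theta+u)\ge V_{t-1}(\theta)+G(X_{t-1}(\theta))$ for all $\theta$. Take $\theta=\theta_{t-1}+PW_{t-1}$ and apply Jensen's inequality to obtain
\begin{equation}\label{eq:step}
\E_t\,\Phi_t(\theta_t)\ge\Phi_{t-1}(\theta_{t-1})+G(p_t).
\end{equation}

Next we bound $G(p_t)$. Since $Ax=A_Ex+Ap_t+A(Px-p_t)$,
\[
\ip ux\ge c_t+\ell_t(A_Ex+Ap_t)-\|Px-p_t\|.
\]
We use the inequality $\frac\lambda4s^2-s\ge-\frac1\lambda$, then step (ii), and then the Lipschitz bound on $\ell$ with the same inequality again:
\begin{align*}
G(p_t)&\ge c_t-\tfrac1\lambda+\min_{x\in K}\big\{\ell_t(A_Ex+Ap_t)+\psi(x)+\tfrac\lambda4\|Px-p_t\|^2\big\}\\
&=c_t-\tfrac1\lambda+\ell(A_Ex_t+Ap_t)+\psi(x_t)+\tfrac\lambda4\|Px_t-p_t\|^2\\
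&\ge c_t+F(x_t)-\tfrac2\lambda.
\end{align*}
Summing~\eqref{eq:step} over $t$ now yields
\[
\E\,V_T(\theta_T)\ge\Phi_0(0)+\textstyle\sum_t\E\,[\,c_t+F(x_t)\,]-2T/\lambda.
\]

It remains to estimate the two ends. Given the scalars $\gamma_1,\dots,\gamma_T$ in its definition, $W_0$ is Gaussian with covariance $4(\sum_i\gamma_i^2)I$. Thus
\[
\Phi_0(0)\ge\E\min_{x\in K}\ip{W_0}{Px}\ge-2\omega\sqrt T.
\]
Let $x^*$ minimize $F$ on $K$. The last term of~\eqref{eq:update} has conditional mean zero, so $\E\ip{\theta_T}{x^*}=\sum_t\E\ip{y_t}{Ax^*}$. Also, $\ip{y_t}{Ax^*}\le c_t+\ell(Ax^*)$ and $\|P(x^*-x_0)\|^2\le2\pi\omega^2$. Therefore
\[
\E\,V_T(\theta_T)\le\E\,J_T(\theta_T,x^*)\le\textstyle\sum_t\E\,c_t+TF(x^*)+\pi\lambda\omega^2.
\]
Together, these bounds give $\sum_t\E F(x_t)-TF(x^*)\le(4+\pi)\,\omega\sqrt T$. The convexity of $F$ finishes the proof.
\end{proof}

By Markov's inequality, Theorem~\ref{thm:width} implies
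\begin{equation}\label{eq:width-bound}
\qr(K,\eps)\le\dim E+2\,\lceil(24\,\omega/\eps)^2\rceil.
\end{equation}

\subsection{Linear convergence for well-posed problems}
\begin{corollary}\label{cor:linear}
Let $\|A\|\le1$ and $b=Ax^*$ with $x^*\in K$, and let $\mathcal C$ be the cone generated by $K-x^*$. Suppose that we know $\sigma\in(0,1]$ and $\omega\ge1$ such that $\|Av\|\ge\sigma\|v\|$ on $\mathcal C$ and $w(\{v\in\mathcal C:\|v\|\le1\})\le\omega$. Then, from any $x\in K$, a TF algorithm using $\mathcal O(\omega^2/\sigma^2)$ products returns $x'\in K$ with
\[
\E\|Ax'-b\|\le\tfrac12\|Ax-b\|.
\]
\end{corollary}
\begin{proof}
One product gives $r=\|Ax-b\|/\sigma\ge\|x-x^*\|$, and we may assume that $r>0$. The set $K'=\{z\in K:\|z-x\|\le r\}$ contains $x^*$, and $K'-x^*\subset\{v\in\mathcal C:\|v\|\le2r\}$. Hence $w(K')\le2r\omega$. Apply Theorem~\ref{thm:width} to $K'$ with $E=\{0\}$ and $T=\lceil(32\,\omega/\sigma)^2\rceil$.
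\end{proof}

If $x^*$ has $s$ nonzero entries and $K$ is the $\ell_1$ ball of radius $\|x^*\|_1$, one can take $\omega^2=Cs\log(en/s)$~\cite{CRPW12}. In the orthonormal problem of~\cite{HHT26}, a consistent sparse solution with known $\ell_1$ norm therefore costs $\mathcal O(s\log(en/s))$ products per digit.

\section{From metric entropy to Gaussian width}\label{sec:entropy}
The quantity $w(K)^2/\eps^2$ can greatly overestimate the query complexity. It is of order $n$ for a ball of radius $\eps/10$, which needs no queries. It is arbitrarily large for a long segment, which needs two. We show that convex sets have essentially only these two defects. Passing to a net removes the first, and projecting out a subspace removes the second.

\begin{proposition}\label{prop:geometry}
Let $K\subset\R^n$ be compact and convex, and let $h\ge2$. Suppose that $S\subset K$ has at most $e^h$ points and that every point of $K$ is within $\delta$ of $S$. Then there is a subspace $E$, with orthogonal projector $P$ onto $E^\perp$, such that
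\[
\dim E\le66\,h\qquad\text{and}\qquad w(PS)\le C\,\delta\sqrt h\,\log^2h.
\]
\end{proposition}

We rescale so that $\delta=1$ and first reduce the radius. Let $d=\lfloor h/\log2\rfloor+1$, so that $2^d>e^h$ and $d\le2h$. We claim that $K$ lies within $2d$ of an affine subspace of dimension less than $d$. If not, we can successively choose $a_0,\dots,a_d\in K$ so that each $a_j$ with $j\ge1$ is at distance more than $2d$ from the affine hull of its predecessors. The $2^d$ points
\[
a_0+\tfrac1d\textstyle\sum_{j=1}^d\sigma_j(a_j-a_0),\qquad\sigma\in\{0,1\}^d,
\]
belong to $K$. Looking at the last index where two sequences $\sigma$ differ shows that these points are more than $2$ apart. They must then have distinct nearest points in $S$, which is impossible.

Let $E_1$ be the linear subspace parallel to the affine subspace just found. We project $K$ and $S$ onto $E_1^\perp$, translate, and work in $E_1^\perp$ from now on. The hypotheses are preserved, and $K$ now lies in the ball of radius $r=4h$ about the origin. Put
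\[
k=\lceil2\log_2r\rceil,\qquad\rho=4\sqrt h.
\]

The first lemma controls the width of $\conv S$ at short distances.

\begin{lemma}\label{lem:local}
There is a function $\mu\ge0$ with $\E\,\mu(g)^2\le\rho^2$ such that, for every $g$ and all $x,x'\in\conv S$,
\[
\ip g{x-x'}\le\mu(g)\,\big(\|x-x'\|+4k+2\big).
\]
\end{lemma}
\begin{proof}
For $a,a'\in S$, let $a*a'$ be a point of $S$ nearest to their midpoint. The midpoint lies in $K$, so the rounding error $\frac12(a+a')-a*a'$ has norm at most $1$. Let $\mathcal U$ consist of the nonzero rounding errors and the nonzero differences $a-a'$. Define
\[
\mu(g)=\max_{v\in\mathcal U}\ |\ip gv|\,/\,\|v\|,
\]
with $\mu=0$ if $\mathcal U$ is empty. Since $|\mathcal U|\le2e^{2h}$ and $\E\,e^{\gamma^2/4}=\sqrt2$ for a standard Gaussian $\gamma$, Jensen's inequality gives $\E\mu^2\le4\log(2\sqrt2\,e^{2h})\le\rho^2$.

Write $x$ as the expectation of a random point of $S$, and draw $2^k$ independent copies of that point. Their average $\bar a$ satisfies $\E\bar a=x$ and $\E\|\bar a-x\|\le r2^{-k/2}\le1$. Combine the copies in pairs with the operation $*$, and repeat for $k$ rounds until a single point $z\in S$ remains. In each round, the average of the current points changes by an average of rounding errors. Hence $\|\bar a-z\|\le k$ and $|\ip g{\bar a-z}|\le k\mu(g)$. Taking expectations over the copies,
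\[
\E\|z-x\|\le k+1,\qquad|\ip g{x-\E z}|\le k\mu(g).
\]
Construct $z'$ from $x'$ in the same way. Then
\[
\ip g{x-x'}\le2k\mu(g)+\E\ip g{z-z'}\le2k\mu(g)+\mu(g)\,\E\|z-z'\|,
\]
and $\E\|z-z'\|\le\|x-x'\|+2k+2$.
\end{proof}

The second lemma says that a point of $\conv S$ can correlate strongly with $g$ only if it has a large linear dependence on $g$.

\begin{lemma}\label{lem:linear}
Let $X$ be a measurable function with values in $\conv S$, and let $M=\E\,[X(g)g^\top]$. Then $\tr M\le\rho\,(\|M\|_F+7k^2)$.
\end{lemma}
\begin{proof}
Let $X=\sum_{j\ge0}X^{(j)}$ be the orthogonal Hermite expansion of $X$, grouped by degree. Its linear part is $X^{(1)}(g)=Mg$. For $|s|<1$, Mehler's formula gives
\[
U_sX(g):=\E_{g'}\,X\big(sg+\sqrt{1-s^2}\,g'\big)=\textstyle\sum_js^jX^{(j)}(g),
\]
and this function also takes values in $\conv S$.

Bernstein's inequality states that $|p'(0)|\le2k\max_{|s|\le1/2}|p(s)|$ for polynomials $p$ of degree at most $k$. By the Hahn--Banach theorem, there is a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation at most $2k$, such that $\int p\,d\nu=p'(0)$ for these polynomials. Put
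\[
Z=\textstyle\int U_sX\,d\nu(s)=X^{(1)}+\sum_{j>k}\nu_jX^{(j)},\qquad\nu_j=\int s^j\,d\nu(s).
\]
We have $|\nu_j|\le k2^{-k}$ for $j>k$, and $\E\|X\|^2\le r^2$. By orthogonality,
\[
\E\ip gZ=\tr M,\qquad(\E\|Z\|^2)^{1/2}\le\|M\|_F+k2^{-k}r\le\|M\|_F+k.
\]
Since $\int1\,d\nu=0$, the positive and negative parts of $\nu$ have the same mass $\beta\le k$. Thus, for each $g$, we can write $Z(g)=\beta(x-x')$ with $x,x'\in\conv S$. Lemma~\ref{lem:local} and the Cauchy--Schwarz inequality give
\[
\tr M\le\E\big[\mu(g)\,(\|Z\|+k(4k+2))\big]\le\rho\,(\|M\|_F+4k^2+3k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
The matrices $M$ in Lemma~\ref{lem:linear} form a bounded convex set $\mathcal M$. For any square matrix $B$, we have $w((I-B)S)=\sup_{M\in\mathcal M}\tr((I-B)M)$. By the minimax theorem,
\[
\min_{\|B\|_F\le\rho}w((I-B)S)=\sup_{M\in\mathcal M}\big(\tr M-\rho\|M\|_F\big)\le7\rho k^2.
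\]
Take a minimizer $B$, and let $E_2$ be the span of the right singular vectors of $I-B$ with singular values below $\frac12$. Every unit vector $v\in E_2$ has $\|Bv\|\ge\frac12$, so $\dim E_2\le4\rho^2=64h$.

Let $E=E_1\oplus E_2$. Then $\dim E\le66h$, and $\|Pv\|\le2\|(I-B)v\|$ for all $v\in E_1^\perp$. The Sudakov--Fernique inequality~\cite[Thm.~7.2.11]{Ver18} now gives $w(PS)\le2\,w((I-B)S)\le14\rho k^2$. Finally, $k\le C\log h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Cover $K$ by at most $e^h$ closed balls of radius $\eps/4$ that meet $K$. In each ball, choose a point of $K$ at which $\psi$ is smallest, and let $S$ be the set of chosen points. For each $x\in K$ there is an $a\in S$ with $\|a-x\|\le\eps/2$ and $\psi(a)\le\psi(x)$. Hence the minimum of $F$ over $K'=\conv S$ exceeds its minimum over $K$ by at most $\eps/2$.

Proposition~\ref{prop:geometry} supplies a subspace with $\dim E\le66h$ and $w(PK')\le C\eps\sqrt h\log^2h$. By~\eqref{eq:width-bound}, we can minimize $F$ over $K'$ to accuracy $\eps/2$ with $\mathcal O(h\log^4h)$ products.
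\end{proof}

\section{Query complexity lower bound}\label{sec:lower}
An exact product contains infinitely many bits, so counting bits does not by itself give a lower bound. We choose $A$ to be a tall Gaussian matrix. The transcript then acts as a noisy regression of $b$ on the replies, and each query reveals only logarithmically many bits about the solution. Convexity is not needed here.

\begin{theorem}\label{thm:lower}
Let $K\subset\R^n$ be a nonempty compact set of diameter $R$, and let $m=144n$. Suppose that a randomized adaptive TF algorithm uses at most $q$ products and has the following guarantee: for every $A\in\R^{m\times n}$ with singular values in $[\frac12,1]$ and every $b\in AK$, it returns $\wh x\in\R^n$ with $\|A\wh x-b\|\le\eps$ with probability at least $\frac23$. Then, with $p=\min\{q+2,n\}$,
\[
H(K,8\eps)\le C\,p\,\log\Big(2+\frac{nR}{p\,\eps}\Big).
\]
\end{theorem}
\begin{proof}
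If $R\le8\eps$, the entropy is zero. If $p=n$, the claim is the volume bound for covering a ball. So assume that $R>8\eps$ and $p=q+2<n$, and put $\delta=2\eps$.

{\bf The hard distribution.} Let $\mathcal Z\subset K$ be a maximal set whose points are more than $4\delta$ apart. Then $\log|\mathcal Z|\ge H(K,8\eps)$. Translating $K$ by a vector $z_0$ costs one product $Az_0$, so we may assume that $0\in\mathcal Z$. We also append the output as a final query. There are now $p$ queries, and we may take them to be orthonormal vectors $v_1,\dots,v_p$.

Draw $z$ uniformly from $\mathcal Z$, and independently draw $\Gamma\in\R^{m\times n}$ with standard Gaussian entries. Put $A=\Gamma/(16\sqrt n)$ and $b=Az$. With probability at least $1-2e^{-s^2/2}$, the singular values of $\Gamma$ are within $\sqrt n+s$ of $\sqrt m$~\cite[Thm.~II.13]{DS01}. Taking $s=3\sqrt n$ shows that those of $A$ lie in $[\frac12,1]$ with probability at least $0.97$. In that case success implies $\|\wh x-z\|\le\delta$.

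Let $\tau_t$ be the distance from $z$ to the span of $v_1,\dots,v_t$. After fixing the internal randomness, we have a deterministic algorithm for which $\Pr(\tau_p\le\delta)\ge0.6$. Since $\tau_0=\|z\|>\delta$ unless $z=0$,
\begin{equation}\label{eq:crossing}
0.6\le|\mathcal Z|^{-1}+\textstyle\sum_{t=0}^{p-1}\Pr(\tau_t>\delta\ge\tau_{t+1}).
\end{equation}

{\bf The likelihood.} Fix $t<p$. The transcript at time $t$ is the pair $\beta=\Gamma z$ and $Y=[\Gamma v_1,\dots,\Gamma v_t]$. It determines $v_1,\dots,v_{t+1}$. Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau^2I_m)$, and let $\varphi$ be the density of an $m\times t$ standard Gaussian matrix. Given $z$, the transcript has density
\begin{equation}\label{eq:density}
\varphi_{\tau_t}(\beta-Y\alpha)\,\varphi(Y),\qquad\alpha=(\ip z{v_1},\dots,\ip z{v_t}),
\end{equation}
on the set where $\tau_t>0$. This is immediate for fixed queries. For adaptive queries, condition on $\beta$ and the first $i-1$ replies. The restriction of $\Gamma$ to the orthogonal complement of $z,v_1,\dots,v_{i-1}$ is still standard Gaussian. Each conditional density is therefore the same as for fixed queries, and so is their product.

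For a given transcript, consider the points of $\mathcal Z$ within $\delta$ of the span of $v_1,\dots,v_{t+1}$. Their projections onto this span are more than $2\delta$ apart and have norm at most $R$. Hence there are at most $(1+R/\delta)^p$ of them. By~\eqref{eq:density},
\begin{equation}\label{eq:shtarkov}
\Pr(\tau_t>\delta\ge\tau_{t+1})\le\frac{(1+R/\delta)^p}{|\mathcal Z|}\,\mathcal I,\qquad
\mathcal I=\E_Y\!\int\sup_{\substack{\|\alpha\|\le R\\ \delta\le\tau\le R}}\varphi_\tau(\beta-Y\alpha)\,d\beta,
\end{equation}
where $Y$ is now a standard Gaussian matrix. The integral $\mathcal I$ does not depend on the algorithm.

{\bf The integral.} Fix $\tau\ge\delta$ and put $\kappa=p/R^2$. If $\|\alpha\|\le R$, then
\[
\tau^{-2}\|\beta-Y\alpha\|^2+p\ \ge\ \min_{\alpha'}\big\{\tau^{-2}\|\beta-Y\alpha'\|^2+\kappa\|\alpha'\|^2\big\}=\beta^\top(\tau^2I+\kappa^{-1}YY^\top)^{-1}\beta.
\]
Integrating over $\beta$, and then using Hadamard's inequality, the independence of the columns of $Y$, and Jensen's inequality, we get
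\[
\E_Y\!\int\sup_{\|\alpha\|\le R}\varphi_\tau(\beta-Y\alpha)\,d\beta\le e^{p/2}\,\E\det\Big(I+\frac{Y^\top Y}{\kappa\tau^2}\Big)^{1/2}\le e^{p/2}\Big(1+\frac{mR^2}{p\,\delta^2}\Big)^{p/2}.
\]
If $\tau\le\tau'\le(1+1/m)\tau$, then $\varphi_\tau\le e\,\varphi_{\tau'}$ everywhere. We can thus replace the supremum over $\tau$ by a sum over a geometric grid, which gives
\[
\mathcal I\le e\,\big(2+2m\log(R/\delta)\big)\,e^{p/2}\Big(1+\frac{mR^2}{p\,\delta^2}\Big)^{p/2}.
\]
Let $\Lambda=\log(2+nR/(p\eps))$. Since $n/p\ge1$ and $R/\eps\ge8$, we have $\Lambda\ge1$, $\log(1+R/\delta)\le\Lambda$, and $\log n\le p+\Lambda$. Hence $\log\mathcal I\le Cp\Lambda$. Substituting~\eqref{eq:shtarkov} into~\eqref{eq:crossing} yields $\log|\mathcal Z|\le Cp\Lambda$.
\end{proof}

Theorem~\ref{thm:main}(b) follows at once. The next corollary removes the ambient dimension from that bound, and removes the logarithm altogether when $K$ contains a suitable cube.

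\begin{corollary}\label{cor:lower}
Let $K\subset\R^n$ be nonempty, compact, and convex, with diameter $R$.
\begin{enumerate}[label=\rm(\alph*)]
\item $\qr(K,\eps)+2\ge c\,H(K,9\eps)\,/\log(2+D(K,\eps)R/\eps)$.
\item If $K$ contains a $d$-dimensional cube of diameter at least $72\eps$, then $\qr(K,\eps)+2\ge cd$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\Pi$ be the orthogonal projector onto a subspace $U$, and let $K_0\subset K$ be compact. An algorithm for $K$ solves consistent least squares problems over $\Pi K_0\subset U$: run it on the matrix $A\Pi$ and project its output. So Theorem~\ref{thm:lower} applies to $\Pi K_0$ with $n$ replaced by $\dim U$.

For (a), take $K_0=K$, and take $U$ parallel to the affine subspace that defines $D(K,\eps)$. Then $K$ lies within $\eps$ of a translate of $\Pi K$, so $H(K,9\eps)\le H(\Pi K,8\eps)$. If $\dim U=0$, both entropies vanish.

For (b), let $K_0$ be a subcube of diameter $72\eps$, and take $U$ parallel to it. Its volume is $(72\eps/\sqrt d)^d$, while a ball of radius $8\eps$ has volume at most $(8\eps\sqrt{2\pi e/d})^d$. Hence $H(\Pi K_0,8\eps)\ge d\log2$. Theorem~\ref{thm:lower} gives $d\le Cp\log(2+72d/p)$, which forces $p\ge cd$.
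\end{proof}

\section{Regularized least squares problems}\label{sec:examples}
We now derive Table~\ref{tab:examples}. The upper bounds hold for all instances of~\eqref{eq:problem}, and the lower bounds hold already for consistent least squares. Learning every column of $A$ always suffices, so we need no separate upper bound of $n$.

Suppose that $K$ contains $0$ and $a e_1,\dots,a e_k$ for orthonormal vectors $e_i$ and some $a>0$. For each $d\le k$, it then contains the cube $[0,a/d]^d$, which has diameter $a/\sqrt d$. Also, every linear subspace $V$ satisfies $\sum_i\dist(e_i,V)^2\ge k-\dim V$, so $D(K,a/2)+1\ge3k/4$. Corollary~\ref{cor:lower}(b) and Theorem~\ref{thm:main}(c) give
\begin{equation}\label{eq:simplex}
\qr(K,\eps)+2\ge c\min\big\{k,\lfloor(a/72\eps)^2\rfloor\big\},\qquad\qd(K,a/4)+2\ge3k/4.
\end{equation}

\begin{example}[Tikhonov regularization]
Let $K$ be an ellipsoid with semi-axes $a_j$. A ball of radius $36\eps$ contains a cube of diameter $72\eps$, so
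\[
c\,\#\{j:a_j\ge36\eps\}-2\le\qr(K,\eps)\le\qd(K,\eps)\le\#\{j:a_j>\eps/2\}+1.
\]
Up to constants, no TF algorithm improves on querying the leading axes of the prior.
\end{example}

\begin{example}[Sparsity]
The unit $\ell_1$ ball has width at most $\sqrt{2\log(2n)}$. Apply~\eqref{eq:width-bound} with $E=\{0\}$, and~\eqref{eq:simplex} with $a=1$ and $k=n$.

By Remark~\ref{rem:scope}, a smoothing operator leads to weighted balls such as $K=\{x:\sum_jj^s|x_j|\le1\}$. Let $E$ be spanned by the first $k$ coordinate vectors. Splitting the other coordinates into dyadic blocks gives $w(PK)\le C_sk^{-s}\sqrt{\log(2k)}$. Theorem~\ref{thm:width} with $T=k$ therefore attains error $\mathcal O(k^{-s-1/2}\sqrt{\log(2k)})$ with $3k$ products. Theorem~\ref{thm:main}(c) attains error $2k^{-s}$ with at most $k+1$ products. The lower bounds are~\eqref{eq:simplex} with $a=k^{-s}$.
\end{example}

\begin{example}[Total variation]
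Let $\nabla$ be the incidence matrix of the $N\times N$ grid, $N\ge2$. Let $K$ be the set of images $x$ with $\|\nabla x\|_1\le1$ and mean in $[0,1]$, and let $E$ be the constant images. Then $Px=\nabla^\dagger\nabla x$, so $PK$ lies in the convex hull of the signed columns of $\nabla^\dagger$. There are fewer than $2N^2$ columns, and each has norm at most $C\sqrt{\log N}$~\cite{HR16}. Hence $w(PK)\le C\log N$, and~\eqref{eq:width-bound} applies. For the lower bounds, use~\eqref{eq:simplex} with single-pixel images, $a=\frac14$, and $k=N^2$.
\end{example}

\begin{example}[Low rank]
Let $K$ be the unit nuclear norm ball in $\R^{N\times N}$. Its width is the expected spectral norm of a Gaussian matrix, which is at most $2\sqrt N$. Among matrices supported on $r$ given rows, $K$ contains the Frobenius ball of radius $r^{-1/2}$. Apply Corollary~\ref{cor:lower}(b) with $d=rN$ and $r=\min\{N,\lfloor(36\eps)^{-2}\rfloor\}$. The deterministic bound is~\eqref{eq:simplex} with $a=1$ and $k=N^2$.
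\end{example}

\begin{remark}
Randomization alone does not achieve these bounds. Suppose that a method returns a point in a $q$-dimensional subspace $V$ drawn before any data are seen, as basic ensemble Kalman inversion does. For $A=I$ and a uniformly random coordinate vector $b$, we have $\E\dist(b,V)^2=1-q/n$. Such a method needs $q=\Omega(n)$ on the $\ell_1$ ball for $\eps\le\frac12$, even though $\qr=\mathcal O(\eps^{-2}\log n)$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
For a matrix of norm at most $1$ and a Lipschitz convex loss, the worst-case cost of working without the transpose is set by the prior. Up to logarithms and constant changes in the accuracy, it is the metric entropy of the prior for randomized algorithms and its Kolmogorov dimension for deterministic ones. The $\Omega(n)$ barrier for least squares is the case in which the prior is a Euclidean ball.

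Several questions remain. We do not know the sharp logarithmic factors in Theorem~\ref{thm:main}. We have not bounded the running time, and it would be useful to know when the net and the subspace of Section~\ref{sec:entropy} can be found efficiently. Our bounds depend on the Euclidean norm of the input, and other normalizations of $A$, such as a bound on each column, may lead to different answers. Finally, how does the complexity for a general prior decrease when a few products with $A^\top$, or with an unmatched transpose, are allowed?

\footnotesize
\begin{thebibliography}{99}
\bibitem{BHOT24} N.~Boull\'e, D.~Halikias, S.~E.~Otto, and A.~Townsend. Operator learning without the adjoint. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{CRPW12} V.~Chandrasekaran, B.~Recht, P.~A.~Parrilo, and A.~S.~Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 12, 2012.
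\bibitem{CEMMU26} C.~Chen, E.~N.~W.~Epperly, M.~W.~Mahoney, R.~A.~Meyer, and J.~Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.
\bibitem{DS01} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.
\bibitem{DEM26} M.~Derezi\'nski, E.~N.~Epperly, and R.~A.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{DJWW15} J.~C.~Duchi, M.~I.~Jordan, M.~J.~Wainwright, and A.~Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
\bibitem{GO26} E.~Gallmeier and S.~E.~Otto. Efficient approximation of structured linear operators using randomized one-sided queries. arXiv:2610.07513, 2026.
\bibitem{HHT26} D.~Halikias, M.~E.~Hochstenbach, and A.~Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.
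\bibitem{HR16} J.-C.~H\"utter and P.~Rigollet. Optimal rates for total variation denoising. In \emph{Conference on Learning Theory}, 2016.
\bibitem{ILS13} M.~A.~Iglesias, K.~J.~H.~Law, and A.~M.~Stuart. Ensemble Kalman methods for inverse problems. \emph{Inverse Problems}, 29, 2013.
\bibitem{KNU24} D.~Krieg, E.~Novak, and M.~Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.
\bibitem{LST23} D.~A.~Lorenz, F.~Schneppe, and L.~Tondji. Linearly convergent adjoint free solution of least squares problems by random descent. \emph{Inverse Problems}, 39, 2023.
\bibitem{Mat91} P.~Math\'e. Random approximation of Sobolev embeddings. \emph{J. Complexity}, 7, 1991.
\bibitem{MS00} V.~D.~Milman and S.~J.~Szarek. A geometric lemma and duality of entropy numbers. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.~1745. Springer, 2000.
\bibitem{NS17} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.}, 17, 2017.
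\bibitem{Pis89} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem{RSS12} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: From value to algorithms. In \emph{Advances in Neural Information Processing Systems}, 2012.
\bibitem{Sha17} O.~Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem{Sht87} Y.~M.~Shtarkov. Universal sequential coding of single messages. \emph{Problems Inform. Transmission}, 23, 1987.
\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
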